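# Borrowing From the Future: Sharp Error Estimates for the Discrete Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The borrowing-from-the-future (BFF) algorithms of Zhu and Ying replace the second next-state sample in Bellman residual minimization by a later increment of the trajectory. Their accuracy has so far been studied through a diffusion model of stochastic gradient descent with constant scalar noise. We estimate the error of the discrete algorithms themselves. Let $\epsilon$ be the time step of the dynamics and $\eta$ the learning rate divided by the batch size. For nonconvex objectives with nondegenerate critical points and noise, the total variation distance between BFF and its unbiased counterpart is $O(\epsilon^2/\sqrt\eta)$, up to an exponentially small term. The constant is independent of $\eta$, and the bound lasts for a time exponential in $1/\eta$. This order is optimal, and we compute the limiting distance. The algorithms therefore agree for $\epsilon^4\ll\eta\ll1$, where the earlier analysis required $\eta\gg\epsilon^2$. Within the diffusion model, we lower the squared error from second to fourth order in $\epsilon$ and remove the Poincaré constant.

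## 1. Introduction

A reinforcement learning agent often has to evaluate a policy from a recorded trajectory, with no way to restart the environment from a chosen state. In a continuous state space, each visited state then comes with exactly one successor. This limits which objectives can be optimized by stochastic gradient descent (SGD).

**Background.** Bellman residual minimization (Baird, 1995) turns policy evaluation into a minimization problem, which makes it attractive for nonlinear approximation. Its gradient is a product of two conditional expectations, so the usual unbiased estimate needs two independent successors of one state. Zhu and Ying (2020) proposed to construct the second successor from the next increment of the trajectory. The resulting BFF algorithms are biased, and the question is how much the bias changes the distribution of the trained parameter.

**Related work.** Zhu and Ying (2020) studied this question after replacing SGD by a diffusion with constant scalar covariance. Zhu, Izzo and Ying (2020) extended the method and that analysis to control. Primal-dual methods (Sutton et al., 2009; Dai et al., 2018) avoid the second sample by training an auxiliary function. We know of no earlier distributional estimate for the BFF iterates themselves.

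**Contributions.** We leave the algorithms unchanged and determine the order of their error. The estimates apply to the discrete iterates, with their true state-dependent, non-Gaussian noise. The main bound allows any batch size and several local minima. We also prove a matching lower bound, an exact limit formula, and a sharp version of the main theorem of Zhu and Ying in their own model and norm.

**Organization.** Section 2 gives the model, summarizes the results and compares them with earlier work. Section 3 recalls the algorithms. Section 4 states the error estimates, and Section 5 shows that they are sharp. The proofs are in the appendices.

## 2. Models and key ideas

The state space is the torus $\mathbb S=(\mathbb R/2\pi\mathbb Z)^q$. Under a fixed policy,
$$
s_{m+1}=s_m+\Delta s_m,\qquad \Delta s_m=\alpha(s_m)\epsilon+\sigma(s_m)\sqrt\epsilon\,Z_m, \tag{2.1}
$$
where the $Z_m$ are independent standard Gaussian vectors and $\alpha,\sigma$ are unknown. We write $a=\sigma\sigma^\top$ and $\mathcal L=\alpha\cdot\nabla+\frac12a:\nabla^2$.

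Given a reward $R$, a discount factor $\gamma$ and an approximation $V(s;\theta)$ with $\theta\in\mathbb R^d$, set
$$
f(s,s';\theta)=R(s)+\gamma V(s';\theta)-V(s;\theta),\qquad
J(\theta)=\tfrac12\,\mathbb E\big(\mathbb E[f(s_m,s_{m+1};\theta)\mid s_m]\big)^2 .
$$
Here $s_m$ has law $\rho_\epsilon$, for example the stationary law of (2.1). The learning rate is $\tau$, the batch size is $M$, and $\eta=\tau/M$.

### 2.1. Main ideas and results

A likelihood comparison between a BFF sample and an unbiased sample gives an error $O(\sqrt\epsilon)$. Smooth functions of the samples, on the other hand, have means that differ by $O(\epsilon^2)$. The key idea is that the other samples used in training smooth out the dependence on any single one, so the second rate also applies to discontinuous tests of the trained parameter. The errors do not accumulate, because a randomly initialized trajectory soon reaches a region where training is contractive.

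Up to exponentially small terms, the results are as follows.

- After $k$ steps, BFF and its unbiased counterpart are at total variation distance $O\big(\epsilon^2\sqrt{\min(kM,1/\eta)}\big)$, as long as $k\tau\le e^{c/\eta}$ (Theorem 5). This order is attained (Proposition 8).
- If $\epsilon^2/\sqrt\eta$ has a limit, the distance converges to an explicit function of that limit (Theorem 4).
- For any landscape and batches of logarithmic size, the two entire training trajectories are indistinguishable as long as $kM\ll\epsilon^{-4}$ (Theorem 6).
- In the diffusion model, the squared error is $O(\epsilon^4/\eta^2)$ times the squared norm of the initial density, for all time and with no spectral gap assumption (Theorem 7).

### 2.2. Discussion on related work

Let $p,\hat p$ be the densities of the diffusions that model unbiased SGD and BFF. Let $p^\infty$ be the steady state of $p$, and put $\|h\|_*^2=\int h^2/p^\infty$. Theorem 4 of Zhu and Ying (2020) states that
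$$
\|p(t)-\hat p(t)\|_*^2\le\big(1+O(\epsilon^2/\eta)\big)\,O(\epsilon^2). \tag{2.2}
$$
Formally this is a distance of order $\epsilon+\epsilon^2/\sqrt\eta$. However, the proof uses $\epsilon^2\lesssim\eta$, and the implied constant contains the inverse Poincaré constant of $p^\infty$ and weighted norms of the initial density and its gradient. These can be exponentially large in $1/\eta$. Section 5.2 shows that the constant cannot be taken independent of $\eta$.

Theorem 3.2 of Zhu, Izzo and Ying (2020) bounds the distance, in the same kind of model, by $C_1e^{-C_2t}+O(\epsilon\delta_*\eta^{C_3})$. Here $\delta_*^2$ is the smallest mean-square residual. That bound is also first order in $\epsilon$. It covers control, which we do not treat. Both papers regard $\Delta s_m$ and $\Delta s_{m+1}$ as conditionally independent. This fails for state-dependent coefficients, and Lemma 2 accounts for the dependence.

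Uniform-in-time perturbation bounds are available for diffusions and Langevin chains, where Gaussian noise is built into the dynamics (Birrell, 2026; Xiong and Rao, 2026). For SGD near a strongly convex minimum, Feng et al. (2020) give uniform weak error estimates for smooth test functions. These results do not give total variation bounds for BFF.

Several of our tools are borrowed.

- Splitting off a smooth part of the noise and integrating by parts follows Bally and Rey (2016) and Bally, Caramellino and Poly (2020).
- The volume estimate near saddles is a classical cone argument, in the spirit of Bowen and Ruelle (1975). Its use with a random initialization is related to Lee et al. (2016).
- The Gaussian limit of SGD near a minimum is known (Pflug, 1986; Chen, Mou and Maguluri, 2022; Wang et al., 2026). We prove the version that we need.
- Theorem 7 uses the perturbation method for sectorial forms (Kato, 1966).

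## 3. Algorithms

A sample is a triple $w=(s,x,y)$ consisting of a state and two increments. For $z\in[0,1]$, let $\nu_z$ be the law given by
$$
s\sim\rho_\epsilon,\qquad x\mid s\sim N\big(\epsilon\alpha(s),\epsilon a(s)\big),\qquad y\mid s,x\sim N\big(\epsilon\alpha(s+zx),\epsilon a(s+zx)\big).
$$
Under $\nu_0$, the points $s+x$ and $s+y$ are independent successors of $s$. The law $\nu_1$ is that of $(s_m,\Delta s_m,\Delta s_{m+1})$. Define
$$
G_{\rm grad}(\theta,w)=f(s,s+x;\theta)\nabla_\theta f(s,s+y;\theta),\qquad
G_{\rm loss}(\theta,w)=\tfrac12\nabla_\theta\big[f(s,s+x;\theta)f(s,s+y;\theta)\big].
$$
Each algorithm has the form
$$
\theta_{k+1}=\theta_k-\eta\sum_{i\in B_k}G(\theta_k,w_i),\qquad |B_k|=M. \tag{3.1}
$$

**Algorithm 1 [Uncorrelated sampling].** Use $G_{\rm grad}$ and $w_i\sim\nu_0$.

**Algorithm 2 [Symmetrized uncorrelated sampling].** Use $G_{\rm loss}$ and $w_i\sim\nu_0$.

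**Algorithm 3 [BFF-loss].** Use $G_{\rm loss}$ and $w_i\sim\nu_1$.

**Algorithm 4 [BFF-gradient].** Use $G_{\rm grad}$ and $w_i\sim\nu_1$.

The samples are independent of each other and of $\theta_0$. This is the long-trajectory limit of drawing indices at random, which also underlies the earlier analyses. Algorithms 1 and 2 both have mean field $\nabla J$.

We compare unbiased iterates $\theta_k$ with BFF iterates $\hat\theta_k$ that have the same initial law. The pairs $(1,4)$ and $(2,3)$ use the same formula $G$. We call them *matched* and set $\iota=0$. For the pair $(1,3)$, which is the one considered by Zhu and Ying, we set $\iota=1$.

## 4. Error estimates

We write $d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ and $d_H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, so that $d_{TV}\le d_H$. A distance between random variables means the distance between their laws. Let $g(s;\theta)=f(s,s;\theta)\nabla_\theta f(s,s;\theta)$.

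**Assumption 1.**

- The coefficients $\alpha,\sigma$ are $C^2$, the matrix $\sigma$ is invertible everywhere, and $f$ is smooth.
- The law $\rho_\epsilon$ dominates a fixed positive multiple of Lebesgue measure and converges weakly to some $\rho_0$ as $\epsilon\to0$.
- The matrix $\Sigma_0(\theta)=\operatorname{Cov}_{s\sim\rho_0}g(s;\theta)$ is positive definite on a compact set $\Omega\subset\mathbb R^d$.

The stationary law of (2.1) satisfies the second condition. Indeed, for bounded drift and uniformly elliptic Hölder $a$, the transition density of the Euler scheme has a Gaussian lower bound on bounded time intervals, uniformly in the step (Lemaire and Menozzi, 2010, Theorem 2.1). Moreover, every weak limit of $\rho_\epsilon$ is invariant for $\mathcal L$, whose invariant law is unique.

The third condition replaces the assumption of constant scalar covariance. It says that no nontrivial linear combination of the components of $g(\cdot;\theta)$ is constant.

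Throughout, $c$ and $C$ are positive constants that depend on the data in the assumptions but **not on $\epsilon,\tau,M$ or $k$**.

### 4.1. Difference between the objective functions

Let $\mathcal A_j=\partial_j\alpha(s+zx)\cdot\nabla_y+\frac12\partial_ja(s+zx):\nabla_y^2$.

**Lemma 2.** *Let Assumption 1 hold and $\epsilon\le1$. There are functions $\ell_z$ and $c_{\kappa,z}$, with $L^2(\nu_z)$ norms at most $C$, such that*
$$
\frac{d}{dz}\nu_z(\varphi)=\nu_z(\ell_z\varphi)=\epsilon^2\sum_{1\le|\kappa|\le3}\nu_z\big(c_{\kappa,z}\,\partial^\kappa_{x,y}\varphi\big). \tag{4.1}
$$
*The first equality holds for bounded measurable $\varphi$. The second holds if $\varphi$ also has three bounded continuous derivatives in $(x,y)$. Uniformly over bounded subsets of $C_b^4$,*
$$
\lim_{\epsilon\to0}\frac{\nu_1(\varphi)-\nu_0(\varphi)}{\epsilon^2}
=\int\Big[(\mathcal L\alpha)\cdot\nabla_y+\tfrac12(\mathcal La):\nabla_y^2+\sum_{j,l}a_{jl}\mathcal A_j\partial_{x_l}\Big]\varphi(s,0,0)\,\rho_0(ds). \tag{4.2}
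$$

In particular, the objective $\hat J=\frac12\nu_1[f(s,s+x;\theta)f(s,s+y;\theta)]$ of BFF-loss differs from $J$ by $O(\epsilon^2)$ on compact sets, and so do its derivatives. The last term of (4.2) comes from the dependence between consecutive increments.

We denote by $b(\theta)$ the limit (4.2) for $\varphi=G(\theta,\cdot)$, where $G$ is the formula used by the BFF algorithm under consideration.

*Proof.* See Appendix A.

### 4.2. Difference between the asymptotic distributions

Let $J_0(\theta)=\frac12\int f(s,s;\theta)^2\rho_0(ds)$, which is the limit of $J$ as $\epsilon\to0$.

**Assumption 3.** The set $\Omega$ is a sublevel set $\{J_0\le\bar J\}$, where $\bar J$ is not a critical value. All critical points of $J_0$ in $\Omega$ have invertible Hessians. The initial point $\theta_0$ has a fixed bounded density supported in $\Omega$.

Let $\mathcal M$ be the finite set of local minimizers of $J_0$ in $\Omega$. For $\theta^*\in\mathcal M$, let $\pi(\theta^*)$ be the probability that the gradient flow of $J_0$ from $\theta_0$ converges to $\theta^*$. Define
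$$
H=\nabla^2J_0(\theta^*),\qquad \mathsf C=\int_0^\infty e^{-tH}\Sigma_0(\theta^*)e^{-tH}dt,\qquad \mathsf D(\theta^*)=\big|\mathsf C^{-1/2}H^{-1}b(\theta^*)\big|.
$$

**Theorem 4.** *Let Assumptions 1 and 3 hold. Suppose that $\epsilon,\tau\to0$, that $k\tau/\log(1/\eta)\to\infty$, and that $k\tau\le e^{c/\eta}$. If $\epsilon^2/\sqrt\eta\to\varrho\in[0,\infty)$, then for each of the three pairs*
$$
d_{TV}(\theta_k,\hat\theta_k)\longrightarrow\sum_{\theta^*\in\mathcal M}\pi(\theta^*)\,\operatorname{erf}\Big(\frac{\varrho\,\mathsf D(\theta^*)}{2\sqrt2}\Big).
$$
*If $\epsilon^2/\sqrt\eta\to\infty$ and $b$ has no zero in $\mathcal M$, the distance tends to $1$.*

Thus, when $b$ has no zero in $\mathcal M$, BFF reproduces unbiased SGD in this regime if and only if $\eta\gg\epsilon^4$.

*Proof.* See Appendix E.

### 4.3. Difference between finite time distributions

The next theorem is our main result. Put $n_k=\min(kM,1/\eta)$.

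**Theorem 5.** *Let Assumptions 1 and 3 hold, and let $\epsilon,\tau\le c$. For every $M\ge1$ and every $k\ge1$ with $k\tau\le e^{c/\eta}$,*
$$
d_{TV}(\theta_k,\hat\theta_k)\le C\big(\epsilon^2\sqrt{n_k}+\iota\,\epsilon+e^{-cn_k}\big). \tag{4.3}
$$
*Suppose in addition that each update is projected onto a compact convex set which contains the unit neighborhood of $\Omega$ and on which $J_0$ is strongly convex. Then (4.3) holds for all $k\ge1$.*

When $k\tau\ge1$ and $\eta\le c/\log(1/\epsilon)$, the exponential term is at most $\epsilon^2$. The theorem then has two consequences.

- Each BFF algorithm is within $C\epsilon^2/\sqrt\eta$ of its matched unbiased algorithm.
- The pair $(1,3)$ has an additional error of order $\epsilon$. It is caused by symmetrizing the gradient, which changes the noise covariance.

For batches of logarithmic size, entire trajectories can be compared with no condition on the landscape or on the initial law.

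**Theorem 6.** *Let Assumption 1 hold, let $\epsilon,\tau\le c$ and $M\ge C\log(1/\epsilon)$, and take a matched pair. Stop each algorithm at its first iterate outside $\Omega$. Then for all $k$,*
$$
d_H\big((\theta_0,\dots,\theta_k),(\hat\theta_0,\dots,\hat\theta_k)\big)\le C\epsilon^2\sqrt{kM}.
$$

*Proof of Theorems 5 and 6.* See Appendix D, which uses Appendices B and C.

### 4.4. Difference between the diffusion models

We now return to the setting of (2.2), and drop Assumptions 1 and 3. On a bounded domain $\Omega$, let $p,\hat p$ be the weak solutions of
$$
\partial_tp=\nabla\cdot(p\nabla J+\beta^{-1}\nabla p),\qquad \partial_t\hat p=\nabla\cdot(\hat p\nabla\hat J+\hat\beta^{-1}\nabla\hat p),
$$
with no-flux boundary conditions and a common initial density $p_0$. The functions $J,\hat J$ are bounded, $\beta=2/(\eta\Sigma)$ and $\hat\beta=2/(\eta(\Sigma+\tilde\Sigma))$, where $\Sigma,\tilde\Sigma$ are constants. The steady states are $p^\infty\propto e^{-\beta J}$ and $\hat p^\infty\propto e^{-\hat\beta\hat J}$.

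**Theorem 7.** *Suppose that $\delta:=\|\log(\hat p^\infty/p^\infty)\|_\infty+|\log(\hat\beta/\beta)|\le1$. There is an absolute constant $C_0$ such that*
$$
\sup_{t\ge0}\|p(t)-\hat p(t)\|_*\le C_0\,\delta\,\|p_0\|_* .
$$
*In particular, let $\Sigma\asymp1$, let $\hat J-J$ and $\tilde\Sigma$ be $O(\epsilon^2)$, and let $\eta\le1$ and $\epsilon^2\le c\eta$. Then*
$$
\sup_{t\ge0}\|p(t)-\hat p(t)\|_*^2\le C\,\frac{\epsilon^4}{\eta^2}\,\|p_0\|_*^2 .
$$

For fixed $\eta$, this doubles the order in $\epsilon$ of (2.2). It needs no Poincaré inequality, Hessian bound or derivative of $p_0$.

*Proof.* See Appendix F.

## 5. Examples

### 5.1. The discrete algorithms

Take $q=d=1$ and
$$
\alpha(s)=-\sin s,\quad\sigma=1,\quad R=0,\quad\gamma=\tfrac12,\quad V(s;\theta)=\theta+\cos s, \tag{5.1}
$$
with $\rho_\epsilon$ stationary. Then $g=(\theta+\cos s)/4$ and $J_0$ is quadratic. Assumptions 1 and 3 hold for a large sublevel set and any bounded initial density on $[-1,1]$.

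**Proposition 8.** *In (5.1), compare BFF-loss with Algorithm 1 or 2, and let $\epsilon,\tau\le c$. Suppose either that $\theta_0=0$ and $k\ge1$, or that $|\theta_0|\le1$ and $k\tau\ge4\log(1/\eta)$. Then*
$$
d_{TV}(\theta_k,\hat\theta_k)\ge c\min\big(1,\ \epsilon^2\sqrt{n_k}+\iota\,\epsilon\big).
$$

Hence neither of the first two terms of (4.3) can be reduced.

*Proof.* See Appendix G.

### 5.2. The diffusion model

Take $\Omega=(-2,2)$, $J=(\theta^2-1)^2$, $\hat J=J+\epsilon^2\theta$, $\Sigma=2$, $\tilde\Sigma=0$ and $p_0=p^\infty$. Then $\|p_0\|_*=1$ and $\hat p^\infty\propto e^{-\epsilon^2\theta/\eta}p^\infty$. For $\epsilon^2\le\eta\le1$, the density $p^\infty$ is even and has variance of order one. By Cauchy–Schwarz,
$$
\lim_{t\to\infty}\|p(t)-\hat p(t)\|_*\ge\tfrac12\Big|\int\theta\,\hat p^\infty d\theta\Big|\ge c\,\frac{\epsilon^2}{\eta}.
$$
So Theorem 7 is sharp among the perturbations that it allows. Taking $\eta=\epsilon^{3/2}$ shows that, for this class, (2.2) cannot hold with constants independent of $\eta$.

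**Summary.** The bias displaces each minimum by order $\epsilon^2$, while the iterates fluctuate on the scale $\sqrt\eta$. This gives the threshold $\eta\asymp\epsilon^4$. In the diffusion model, the larger error $\epsilon^2/\eta$ can appear once mass has moved between wells. Our discrete results do not cover that later stage. They also do not cover degenerate noise, which occurs with redundant parameters or when $J_0$ attains the value zero.

## Appendix A. Proof of Lemma 2

Let $K(y\mid\bar s)$ be the density of $N(\epsilon\alpha(\bar s),\epsilon a(\bar s))$, and let $\omega=\nabla_{\bar s}\log K(y\mid\bar s)$, evaluated at $\bar s=s+zx$. As a function of the standardized Gaussian variable that generates $y$, the vector $\omega$ is a polynomial of degree at most two with bounded coefficients. Its conditional mean given $(s,x)$ is zero. Differentiating the density gives the first equality of (4.1), with $\ell_z=x\cdot\omega$.

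Differentiating a Gaussian expectation with respect to its mean and covariance gives instead
$$
\frac d{dz}\nu_z(\varphi)=\epsilon\sum_j\nu_z(x_j\,\mathcal A_j\varphi).
$$
Gaussian integration by parts in $x$ turns this into
$$
\frac d{dz}\nu_z(\varphi)=\epsilon^2\sum_j\nu_z\Big(\alpha_j(s)\mathcal A_j\varphi+\sum_la_{jl}(s)\big[\partial_{x_l}(\mathcal A_j\varphi)+z\,\omega_l\,\mathcal A_j\varphi\big]\Big). \tag{A.1}
$$
Each term contains between one and three derivatives of $\varphi$, with a coefficient bounded by $C(1+|\omega|)$. This proves (4.1).

As $\epsilon\to0$, we have $(x,y)\to0$ in $L^2$. The term containing $\omega$ tends to zero, because $\omega$ is conditionally centered and bounded in $L^2$. Furthermore,
$$
\partial_{x_l}(\mathcal A_j\varphi)=\mathcal A_j\partial_{x_l}\varphi+z\big(\partial_{jl}\alpha\cdot\nabla_y+\tfrac12\partial_{jl}a:\nabla_y^2\big)\varphi .
$$
Passing to the limit in (A.1) and integrating over $z$ gives (4.2). The convergence is uniform in $\varphi$ by equicontinuity. ∎

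## Appendix B. Estimates for one block

A *block* is a run of consecutive steps whose duration, the number of steps times $\tau$, is at most $t_0$. If it uses $n$ samples, then $n\eta\le t_0$. We denote its endpoint by $\Theta$.

The constant $t_0\le1$ is fixed in the next proof. It is small enough that a block started within distance $t_0$ of $\Omega$ stays within distance $1$ of $\Omega$. In that region, every derivative of $G_{\rm grad}$ and $G_{\rm loss}$ is bounded uniformly in $w$.

Put $G_-=G_{\rm grad}-G_{\rm loss}$. Exchanging $x$ and $y$ preserves $G_{\rm loss}$ and changes the sign of $G_-$. Hence $G_-$ and its $\theta$-derivatives are $O(|x-y|)$.

**Lemma 9.** *Let Assumption 1 hold and $\epsilon\le c$. Fix $\theta^\circ\in\Omega$, $z\in[0,1]$ and an index $i$ in a block. Start the block at $\theta$, where $|\theta-\theta^\circ|\le t_0$. Let the samples $w_j$, $j\ne i$, be independent with law $\nu_z$, each entering (3.1) through $G_{\rm grad}$ or $G_{\rm loss}$. Let $w_i=w=(s,x,y)$ be deterministic and enter through $G_{\rm loss}+rG_-$, where $|r|\le1$.*

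*There is a random variable $\chi\in[0,1]$, not depending on $(\theta,w,r)$, with $\mathbb P(\chi\ne1)\le Ce^{-cn}$ and the following property. For $\varphi\in C_b^\infty(\mathbb R^d)$, put $\Psi(\theta,w,r)=\mathbb E[\chi\varphi(\Theta)]$ and $\|\varphi\|=(\mathbb E\varphi(\Theta)^2)^{1/2}$. Then*
$$
|\partial_{x,y}^\kappa\Psi|\le Cn^{-1/2}\|\varphi\|\qquad(1\le|\kappa|\le3), \tag{B.1}
$$
$$
|\partial_r^2\Psi|\le C|x-y|^2\,n^{-1}\|\varphi\|, \tag{B.2}
$$
$$
|\nabla_\theta\Psi|+\big|\mathbb E[\chi\nabla\varphi(\Theta)]\big|\le C(\eta\sqrt n)^{-1}\|\varphi\|. \tag{B.3}
$$

*Proof.* For $n=1$, take $\chi=0$. Assume now that $n\ge2$.

*Step 1: splitting.* By ellipticity and the lower bound on $\rho_\epsilon$, the law $\nu_z$ dominates $p_*$ times the uniform law on $\mathbb S\times\{|x|\le\sqrt\epsilon\}\times\{|y|\le\sqrt\epsilon\}$. The number $p_*>0$ does not depend on $z$ or $\epsilon$. We may therefore draw each $w_j$, $j\ne i$, from this uniform law with probability $p_*$, and from the remainder otherwise. In the first case we call $j$ *good*.

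Condition on the set of good indices, their increments, and all other samples. The states $s_j$ with good $j$ are then independent and uniform. Let $D$ be the gradient in these variables. Tensors are measured in the Hilbert–Schmidt norm.

*Step 2: derivatives of the iterates.* View the iterates $\theta_l$ of the block as functions of $\theta$, the good states, and $(x,y)$. Let $\partial$ be a partial derivative of order between $1$ and $6$. Let $I$ be the set of samples whose variables occur in $\partial$. We claim that
$$
|\partial\theta_l|\le C\eta^{|I|}. \tag{B.4}
$$

We use induction on the order. The derivative $\partial[G(\theta_l,w_j)]$ equals $\nabla_\theta G\,\partial\theta_l$ plus products of a bounded derivative of $G$ with lower-order derivatives of $\theta_l$. Together, the factors in each product involve every sample in $I\setminus\{j\}$. Such a product is therefore $O(\eta^{|I|})$ if $j\notin I$, and $O(\eta^{|I|-1})$ if $j\in I$. Hence
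$$
|\partial\theta_{l+1}|\le(1+C\tau)|\partial\theta_l|+C\eta^{|I|}\big(\tau+|I\cap B_l|\big).
$$
Grönwall's inequality gives (B.4).

To differentiate in $r$, we may assume $x\ne y$, since otherwise $G_-=0$. Add the two terms $r'G_-/|x-y|$ and $r''G_-/|x-y|$ to the batch containing $i$. Treat them as two further samples with variables $r',r''$. The same induction applies at $r'=r''=0$. There $\partial_r=|x-y|\partial_{r'}$ and $\partial_r^2=|x-y|^2\partial_{r'}\partial_{r''}$.

Let $F=\Theta/(\eta\sqrt n)$. At most $Cn^m$ entries of $D^j$ involve exactly $m$ samples, and $n\eta^2\le1$. Summing the squares in (B.4) gives
$$
|D^jF|\le C\qquad(1\le j\le4). \tag{B.5}
$$
In the same way, using $\eta\le1/n$, we obtain for $0\le j\le3$ and $1\le|\kappa|\le3$
$$
|D^j\partial^\kappa_{x,y}F|\le\frac C{\sqrt n},\quad
|D^j\partial_rF|\le\frac{C|x-y|}{\sqrt n},\quad
|D^j\partial_r^2F|\le\frac{C|x-y|^2}{n},\quad
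|D^j\nabla_\theta F|\le\frac C{\eta\sqrt n}. \tag{B.6}
$$

*Step 3: the cutoff.* The Jacobian of any part of the block is $\mathrm{Id}+O(t_0)$, and $G(\theta,(s,0,0))=g(s;\theta)$. So for good $j$,
$$
\nabla_{s_j}\Theta=-\eta\big(\nabla_sg(s_j;\theta^\circ)+O(t_0+\sqrt\epsilon)\big).
$$
The implied constant does not depend on $t_0$. Therefore the $d\times d$ matrix $\Gamma=DF\,DF^\top$ satisfies
$$
\Gamma=\Gamma^\circ+O(t_0+\sqrt\epsilon),\qquad \Gamma^\circ=\frac1n\sum_{j\text{ good}}(\nabla_sg\,\nabla_sg^\top)(s_j;\theta^\circ).
$$

If $\int|\nabla_s(v\cdot g)|^2ds=0$, then $v\cdot g$ is constant, and so $v=0$ by Assumption 1. By compactness of $\Omega$, the unconditional mean satisfies $\mathbb E\Gamma^\circ\succeq4\lambda\,\mathrm{Id}$ for a constant $\lambda>0$.

Take a smooth $\chi_0$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Set
$$
\chi=\chi_0\big(|\Gamma^\circ-\mathbb E\Gamma^\circ|^2/\lambda^2\big).
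$$
Hoeffding's inequality gives $\mathbb P(\chi\ne1)\le Ce^{-cn}$, and direct differentiation gives $|D^j\chi|\le C$ for $j\le3$. We now fix $t_0$ and the upper bound on $\epsilon$ so small that $\Gamma\succeq\lambda\,\mathrm{Id}$ on the support of $\chi$.

*Step 4: integration by parts.* We work under the conditioning of Step 1. Put $\tilde\varphi(u)=\varphi(\eta\sqrt n\,u)$ and $Y_m=\sum_l(\Gamma^{-1})_{ml}DF_l$. Then $(\partial_m\tilde\varphi)(F)=Y_m\cdot D[\tilde\varphi(F)]$. For smooth $U$ supported in the support of $\chi$,
$$
\mathbb E[(\partial_m\tilde\varphi)(F)\,U]=-\mathbb E[\tilde\varphi(F)\operatorname{div}(UY_m)].
$$

By (B.5), $|D^jY_m|\le C$ on that support for $j\le3$. On a flat torus of any dimension, Parseval's identity gives $\|D^j\operatorname{div}Y\|_{L^2}\le\|D^{j+1}Y\|_{L^2}$. Thus
$$
\|\operatorname{div}(UY_m)\|_{H^j}\le C\|U\|_{H^{j+1}}\qquad(j\le2),
$$
with $C$ independent of $n$. The Sobolev norms are taken with respect to the uniform probability measure. Iterating,
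$$
\big|\mathbb E[(\partial^\mu\tilde\varphi)(F)\,U]\big|\le C\,(\mathbb E\tilde\varphi(F)^2)^{1/2}\,\|U\|_{H^3},\qquad|\mu|\le3. \tag{B.7}
$$

By the chain rule, each derivative of $\Psi$ in the lemma is a sum of terms of this form. In each term, $U$ is $\chi$ times a product of parameter derivatives of $F$. By (B.6), $\|U\|_{H^3}$ is bounded by the prefactor of $\|\varphi\|$ in the corresponding inequality. For $\mathbb E[\chi\nabla\varphi(\Theta)]$, take $U=\chi/(\eta\sqrt n)$. Jensen's inequality removes the conditioning. ∎

Let $Q$ and $\hat Q$ be the transition kernels of a block for the unbiased algorithm and for BFF. Put $\delta_n=\epsilon^2\sqrt n+\iota\epsilon+e^{-cn}$.

**Lemma 10.** *Let Assumption 1 hold, $\epsilon\le c$ and $\theta,\theta'\in\Omega$.*

*(a) For a matched pair, $d_H(Q(\theta,\cdot),\hat Q(\theta,\cdot))\le C\delta_n$.*

*(b) For every pair and every bounded measurable $\varphi$,*
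$$
|Q\varphi(\theta)-\hat Q\varphi(\theta)|\le C\delta_n\min\big(\|\varphi\|_\infty,\ \eta\sqrt n\operatorname{Lip}\varphi\big).
$$

*(c) $d_{TV}(Q(\theta,\cdot),Q(\theta',\cdot))\le C|\theta-\theta'|/(\eta\sqrt n)+Ce^{-cn}$.*

*Proof.* (a) Let $Q_z$ be the law of $\Theta$ when all samples have law $\nu_z$. By Lemma 2,
$$
\frac d{dz}Q_z\varphi=\sum_{i=1}^n\mathbb E[\ell_z(w_i)\varphi(\Theta)].
$$
Take $\varphi$ smooth. In the $i$-th term insert $1=\chi+(1-\chi)$, where $\chi$ is the cutoff of Lemma 9 for this $i$ and $z$.

The first part equals $\nu_z(\ell_z\Psi)$. By (4.1), (B.1) and Cauchy–Schwarz, its modulus is at most $C\epsilon^2n^{-1/2}(Q_z\varphi^2)^{1/2}$. Since $\chi$ is independent of $w_i$, the second part is at most $Ce^{-cn}(Q_z\varphi^2)^{1/2}$. Summing over $i$ and decreasing $c$,
$$
\Big|\frac d{dz}Q_z\varphi\Big|\le C\delta_n(Q_z\varphi^2)^{1/2}. \tag{B.8}
$$
Both sides are continuous in $\varphi\in L^2(Q_z)$, so (B.8) extends to bounded measurable $\varphi$.

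The measures $Q_z$ are mutually absolutely continuous. Take a finite partition into sets $A_j$ with probabilities $p_j(z)>0$. Applying (B.8) at a fixed $z$ to $\varphi=\sum_j(p_j'/p_j)1_{A_j}$ gives $\sum_jp_j'^2/p_j\le C\delta_n^2$. The curve $z\mapsto(\sqrt{p_j(z)})_j$ therefore has length at most $C\delta_n$. Taking the supremum over partitions proves (a).

(b) By approximation, it suffices to prove each of the two bounds for smooth $\varphi$. Changing the term of one sample moves $\Theta$ by at most $C\eta$. The Efron–Stein inequality then gives
$$
\operatorname{Var}\varphi(\Theta)\le Cn\eta^2(\operatorname{Lip}\varphi)^2 .
$$
For matched pairs, (b) follows from (B.8) after subtracting a constant from $\varphi$.

It remains to compare Algorithms 1 and 2. Replace $G_{\rm grad}$ by $G_{\rm loss}$ one sample at a time. Let $m_\varphi$ denote the minimum in (b). At the $i$-th replacement, the preceding observations let us subtract a constant from $\varphi$ so that $\|\varphi\|\le Cm_\varphi$ for all $(w,r)$.

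The part weighted by $1-\chi$ contributes at most $Ce^{-cn}m_\varphi$. Since $\nu_0$ is symmetric in $x$ and $y$, the remaining part equals
$$
\nu_0\big[\Psi|_{r=1}-\Psi|_{r=0}\big]=\tfrac12\nu_0\big[\Psi|_{r=1}+\Psi|_{r=-1}-2\Psi|_{r=0}\big].
$$
By (B.2), its modulus is at most $C\epsilon m_\varphi/n$. Summing over $i$ proves (b).

(c) If $|\theta-\theta'|\le t_0$, take $\theta^\circ=\theta$, integrate (B.3) along the segment, and average over $w$. The cutoff costs $Ce^{-cn}$. Otherwise the claim is trivial, because $\eta\sqrt n\le t_0$. ∎

## Appendix C. Entrance into the wells

In this appendix all blocks have duration in $[t_0/4,t_0]$, so $n\asymp1/\eta$. Let $\Phi_l$ be the random map that sends the start of the $l$-th block to its end, for any one of the four algorithms.

**Lemma 11.** *Let Assumptions 1 and 3 hold, and let $\epsilon,\tau\le c$. There are fixed disjoint closed balls in $\Omega$, called wells, centered at the points of $\mathcal M$. On the concentric balls of twice the radius, $\nabla^2J_0\succ0$. Each block is "regular" on an event that depends only on its samples and has probability at least $1-Ce^{-c/\eta}$. Moreover:*

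*(a) A regular block maps $\Omega$ into itself. It maps each well into itself with Lipschitz constant at most $e^{-c}$, and its intermediate iterates from a well stay in the doubled ball.*

*(b) If the first $l$ blocks are regular, the set of $\theta\in\Omega$ for which $\Phi_l\circ\dots\circ\Phi_1(\theta)$ lies in no well has volume at most $Ce^{-cl}$.*

*Proof.* Let $S_t$ be the gradient flow of $J_0$. Call a block regular if, for each initial part of it, the corresponding map is within $\vartheta$ of $S_t$ in $C^1(\Omega)$, where $t$ is the duration of that part. The constant $\vartheta>0$ is chosen below.

*Probability of regularity.* The mean of $G$ converges to $\nabla J_0$ in $C^2$ on compact sets as $\epsilon\to0$. For a fixed starting point, the recursions for the iterate and its Jacobian have martingale parts with $n$ increments of size $O(\eta)$. The maximal Azuma inequality and Grönwall's inequality bound the deviation from the flow and its Jacobian by $\vartheta/2$, except with probability $Ce^{-c/\eta}$, once $\epsilon$ and $\tau$ are small. By (B.4), the maps have bounded second derivatives. A fixed finite net of starting points therefore suffices.

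*Near critical points.* At a critical point with Hessian $H$, we have $\nabla S_h=e^{-hH}$. Let $\lambda_0>0$ be the least modulus of an eigenvalue of these finitely many Hessians. Choose $\kappa>0$ such that, for $h\in[t_0/4,t_0]$,
$$
e^{h\lambda_0}-2\kappa\ge1+\kappa,\qquad e^{-h\lambda_0}+2\kappa\le1-\kappa .
$$

Place a ball of small radius $r_0$ around each critical point, and then take $\vartheta\le\kappa r_0$ small. We can arrange that every regular map $\Phi$ satisfies $\|\nabla\Phi-e^{-hH}\|\le\kappa$ on each ball and sends no point of one ball into another. The balls around minimizers are the wells. On a well, $\Phi$ has Lipschitz constant at most $1-\kappa$ and moves the center by at most $\kappa r_0$, so it preserves the well. The flow also preserves the well, which gives the claim about intermediate iterates.

At any other critical point, split a vector as $v=v^u+v^s$ along the negative and positive eigenspaces of $H$. The first space is nontrivial. Suppose that two points of the ball differ by $v$, with $|v^s|\le|v^u|$. Then their images differ by a vector $\tilde v$ with
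$$
|\tilde v^u|\ge(1+\kappa)|v^u|,\qquad|\tilde v^s|\le|v^u|\le|\tilde v^u| .
$$
On each affine slice parallel to the negative eigenspace, the points that stay in the ball during $j$ given regular blocks thus form a set of diameter at most $2r_0(1+\kappa)^{-j}$. By Fubini's theorem, there is $c_2>0$ such that
$$
\operatorname{vol}\{\text{points that stay in the ball for these }j\text{ blocks}\}\le Ce^{-c_2j}. \tag{C.1}
$$

*Away from critical points.* For small $\vartheta$, a regular block that starts in $\Omega$ outside all the balls lowers $J_0$ by at least a constant $c_1>0$. Surround the critical values by intervals that lie below $\bar J$ and whose union $\mathcal I$ has length at most $c_1/2$.

Choose smaller balls around the critical points, and decrease $\vartheta$ once more, so that two properties hold. A regular block started in a smaller ball begins and ends with $J_0$ in the corresponding interval. A regular block started elsewhere in $\Omega$ lowers $J_0$. In particular $\Omega$ is preserved, which completes (a).

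Along an orbit of regular blocks, the length of $[0,J_0(\theta)]\setminus\mathcal I$ never increases. It drops by at least $c_1/2$ whenever a block starts outside the balls of radius $r_0$. Hence an orbit has at most $L_0$ positions outside these balls, for a constant $L_0$.

*Proof of (b).* Each step shrinks distances by a factor no smaller than $1-C\tau$. Taking the preimage in $\Omega$ under a block therefore multiplies volume by at most a constant $e^{C_1}$. Put $A=1+C_1/c_2$.

Consider an orbit that is in no well at time $l$. By (a), it has never visited one. The times $0,\dots,l$ split into at most $2L_0+1$ segments. Each segment is either one position outside the balls or a stay in one ball that is not a well.

Suppose that every segment $[u,u+j]$ had $j<Au+c_3l$. Induction over the segments would give $l+1\le C(c_3l+1)$, with $C$ depending only on $A$ and $L_0$. This is false for a small constant $c_3$ and all large $l$. So some stay starts at a time $u$ and lasts at least $Au+c_3l$ blocks. By (C.1), the initial points of such orbits have total volume at most
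$$
C\sum_{u\ge0}e^{C_1u-c_2(Au+c_3l)}\le Ce^{-c_2c_3l}.
$$
Bounded values of $l$ are covered by increasing $C$. ∎

## Appendix D. Proof of Theorems 5 and 6

*Proof of Theorem 5.* If $k\tau\le t_0$, apply Lemma 10(b) to a single block. Otherwise, since we may assume $\tau\le t_0/4$, split the $k$ steps into $L\le4k\tau/t_0$ blocks with durations in $[t_0/4,t_0]$. In this case $n_k\asymp1/\eta$. Put
$$
\mathcal E=e^{-c/\eta},\qquad\delta=\epsilon^2/\sqrt\eta+\iota\epsilon+\mathcal E .
$$

Fix a measurable function $u$ with values in $[0,1]$. Let $u_l=Q_{l+1}\cdots Q_Lu$, and let $\hat\theta^{\,l}$ be the BFF iterate after $l$ blocks. Then
$$
\mathbb Eu(\hat\theta_k)-\mathbb Eu(\theta_k)=\sum_{l=1}^L\mathbb E\big[(\hat Q_l-Q_l)u_l(\hat\theta^{\,l-1})\big]. \tag{D.1}
$$
We split each term according to the position of $\hat\theta^{\,l-1}$.

*Outside the wells.* By Lemma 11, $\hat\theta^{\,l-1}$ lies outside $\Omega$ with probability at most $CL\mathcal E$. Since $\theta_0$ has a bounded density and is independent of the samples, $\hat\theta^{\,l-1}$ lies in no well with probability at most $Ce^{-cl}+CL\mathcal E$. On $\Omega$, the integrand is at most $C\delta$ by Lemma 10(b). These positions contribute at most $C\delta e^{-cl}+CL\mathcal E$.

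*In a well $W$.* Let $l<L$ and $\theta,\theta'\in W$. Run the unbiased blocks $l+1,\dots,L-1$ from both points with the same samples. Apply Lemma 11(a) to these blocks and Lemma 10(c) to the last one. This gives
$$
|u_l(\theta)-u_l(\theta')|\le K_l|\theta-\theta'|+CL\mathcal E,\qquad K_l=C\eta^{-1/2}e^{-c(L-l)}. \tag{D.2}
$$

Define
$$
v(\theta)=\min\Big(1,\ \inf_{\theta'\in W}\big[u_l(\theta')+K_l|\theta-\theta'|\big]\Big).
$$
This function is $K_l$-Lipschitz on $\mathbb R^d$ and takes values in $[0,1]$. By (D.2), it is within $CL\mathcal E$ of $u_l$ on $W$. Both kernels leave $W$ with probability at most $C\mathcal E$. The Lipschitz bound of Lemma 10(b), applied to $v$, now gives on $W$
$$
|(\hat Q_l-Q_l)u_l|\le C\delta\sqrt\eta\,K_l+CL\mathcal E\le C\delta e^{-c(L-l)}+CL\mathcal E .
$$
For $l=L$, the final bound follows from the supremum bound of Lemma 10(b).

Summing in (D.1) yields $d_{TV}(\theta_k,\hat\theta_k)\le C\delta+CL^2\mathcal E$. If $k\tau\le\mathcal E^{-1/3}$, the last term is at most $C\mathcal E^{1/3}$. This proves (4.3), with a smaller $c$.

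*The projected case.* The projection is inactive in blocks started within $t_0$ of $\Omega$, so the argument above is unchanged. It remains to treat $k\tau>e^{c/\eta}$. We may assume that $\eta$ is small, since otherwise (4.3) is trivial.

There is now a single well $W$, with center $\theta^*$. Strong convexity and nonexpansiveness of the projection give, for either algorithm,
$$
|\theta_{j+1}-\theta^*|^2\le(1-c\tau)|\theta_j-\theta^*|^2+\tau\,o(1)+\xi_j .
$$
Here $o(1)\to0$ as $\epsilon,\tau\to0$, and $\xi_j$ is a sum of $M$ martingale differences of size $O(\eta)$. By Azuma's inequality there is a constant $T$ such that, from any start, the iterate after $\lceil T/\tau\rceil$ steps lies in $W$ except with probability $C\mathcal E$.

Apply the telescoping argument to the last $L=\lceil1/\eta\rceil$ blocks only. Both algorithms start these blocks in $W$, except with probability $C\mathcal E$. By (D.2) with $l=0$, the difference between their starting laws adds at most $CK_0+CL\mathcal E$. The total is at most $C\delta+CK_0+CL^2\mathcal E$, and the last two terms are exponentially small in $1/\eta$. ∎

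*Proof of Theorem 6.* Treat each step as a block with $n=M$. For $M\ge C\log(1/\epsilon)$, Lemma 10(a) bounds the squared Hellinger distance between the one-step kernels by $CM\epsilon^4$ on $\Omega$. Outside $\Omega$, the stopped kernels coincide.

The affinity $\int\sqrt{d\mu\,d\nu}$ equals $1-d_H^2/2$. Integrating out the steps in reverse order shows that the affinity of the two path laws is at least $(1-CM\epsilon^4)_+^k\ge1-CkM\epsilon^4$. ∎

## Appendix E. Proof of Theorem 4

Split the steps into blocks as in Appendix D. All blocks are regular with probability tending to one. Let $k'$ be a block endpoint with $(k-k')\tau=A\log(1/\eta)+O(1)$, where $A$ is a large constant. Then $k'\tau\to\infty$. The first three steps below apply to each of the four algorithms.

*Weights of the wells.* Suppose that the flow from $\theta_0$ converges to $\theta^*$. On bounded time intervals, the iterates converge to the flow in probability, by the first step in the proof of Lemma 11. With probability tending to one, they therefore enter the well of $\theta^*$ and lie in it at every later block endpoint. So the probability that $\theta_{k'}$ lies in this well has lower limit at least $\pi(\theta^*)$.

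The proof of Lemma 11(b) also applies to the flow itself, which gives $\sum\pi(\theta^*)=1$. Hence these probabilities converge to $\pi(\theta^*)$.

*Fluctuations in a well.* Condition on $\theta_{k'}$ lying in the well of $\theta^*$. The mean field $\bar G$ converges to $\nabla J_0$ in $C^2$. It therefore has a zero $\theta^\epsilon\to\theta^*$, and $H^\epsilon=\nabla\bar G(\theta^\epsilon)\to H$.

Put $e_j=\theta_j-\theta^\epsilon$. Let $E_j$ be the event that the iterates $\theta_{k'},\dots,\theta_j$ lie in the doubled ball, so that $\mathbb P(E_k)\to1$. On that ball, $e_j\cdot\bar G(\theta_j)\ge c|e_j|^2$ and $|\bar G(\theta_j)|\le C|e_j|$. Hence
$$
\mathbb E[|e_{j+1}|^2;E_{j+1}]\le(1-c\tau)\,\mathbb E[|e_j|^2;E_j]+C\tau\eta .
$$
For large $A$, it follows that $\mathbb E[|e_j|^2;E_j]\le C\eta$ on the second half of $[k',k]$.

On $E_j$ we have
$$
e_{j+1}=(\mathrm{Id}-\tau H^\epsilon)e_j-\eta\sum_{i\in B_j}G(\theta^\epsilon,w_i)+O(\tau|e_j|^2)+\xi_j,
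$$
where $\xi_j$ is a martingale difference with conditional variance at most $C\tau\eta|e_j|^2$. Multiply the last two terms by $1_{E_j}$, which changes nothing on $E_k$, and solve the recursion over the second half of $[k',k]$.

The initial term is $o(\sqrt\eta)$ in probability. The last two terms contribute $O(\eta)$ in $L^1$. The remaining sum, divided by $\sqrt\eta$, has independent centered summands of size $O(\sqrt\eta)$, and its covariance tends to $\mathsf C$. By the Lindeberg theorem, $e_k/\sqrt\eta$ converges weakly to $N(0,\mathsf C)$.

*Convergence in total variation.* Apply (B.3) to the last block, with $\theta^\circ$ equal to its starting point, and set $\chi=0$ if that point is outside $\Omega$. Since $\eta\sqrt n\asymp\sqrt\eta$,
$$
\big|\mathbb E[\chi\,(\nabla\varphi)(e_k/\sqrt\eta)]\big|\le C\|\varphi\|_\infty,\qquad\mathbb E\chi\to1 .
$$
After removing a mass $o(1)$, the law of $e_k/\sqrt\eta$ thus has a density that is bounded in $BV(\mathbb R^d)$. Such densities are relatively compact in $L^1_{\rm loc}$. Together with weak convergence, this gives convergence in total variation.

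*Conclusion.* Let $\theta^\epsilon$ and $\hat\theta^\epsilon$ be the zeros near $\theta^*$ for the unbiased algorithm and for BFF. The laws of $\theta_k$ and $\hat\theta_k$ are within $o(1)$ in total variation of
$$
\sum_{\theta^*}\pi(\theta^*)N(\theta^\epsilon,\eta\mathsf C)\qquad\text{and}\qquad\sum_{\theta^*}\pi(\theta^*)N(\hat\theta^\epsilon,\eta\mathsf C).
$$
By Lemma 2, the two mean fields differ by $\epsilon^2(b+o(1))$. Therefore
$$
\hat\theta^\epsilon-\theta^\epsilon=-\epsilon^2\big(H^{-1}b(\theta^*)+o(1)\big).
$$
Components in different wells are asymptotically singular. Within one well, we use
$$
d_{TV}\big(N(0,\mathsf C),N(v,\mathsf C)\big)=\operatorname{erf}\big(|\mathsf C^{-1/2}v|/(2\sqrt2)\big).
$$
Both claims follow. ∎

## Appendix F. Proof of Theorem 7

For $\lambda\ne0$ with $|\arg\lambda|\le3\pi/4$, define on $H^1(\Omega)$
$$
\mathcal B(h,v)=\int(\lambda h\bar v+\beta^{-1}\nabla h\cdot\nabla\bar v)\,p^\infty,\qquad
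\mathcal N(h)^2=\int(|\lambda||h|^2+\beta^{-1}|\nabla h|^2)\,p^\infty .
$$
Define $\hat{\mathcal B}$ in the same way, with $\hat\beta$ and $\hat p^\infty$. The restriction on $\arg\lambda$ and the bound $\delta\le1$ give, with absolute constants,
$$
|\mathcal B(h,h)|,\ |\hat{\mathcal B}(h,h)|\ge c\,\mathcal N(h)^2,\qquad|(\mathcal B-\hat{\mathcal B})(h,v)|\le C\delta\,\mathcal N(h)\mathcal N(v).
$$

Let $h_\lambda,\hat h_\lambda$ solve $\mathcal B(h_\lambda,v)=\hat{\mathcal B}(\hat h_\lambda,v)=\int p_0\bar v$ for all $v$. Since $|\int p_0\bar v|\le|\lambda|^{-1/2}\|p_0\|_*\mathcal N(v)$, we have
$$
\mathcal N(\hat h_\lambda)\le C|\lambda|^{-1/2}\|p_0\|_* .
$$
The identity $\mathcal B(h_\lambda-\hat h_\lambda,v)=(\hat{\mathcal B}-\mathcal B)(\hat h_\lambda,v)$ then gives $\mathcal N(h_\lambda-\hat h_\lambda)\le C\delta|\lambda|^{-1/2}\|p_0\|_*$. Consequently,
$$
\|p^\infty h_\lambda-\hat p^\infty\hat h_\lambda\|_*\le C\delta|\lambda|^{-1}\|p_0\|_* .
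$$

The functions $p^\infty h_\lambda$ and $\hat p^\infty\hat h_\lambda$ are the resolvents of the two Fokker–Planck operators applied to $p_0$. Each operator is self-adjoint and nonpositive in its own weighted space, and the two norms are equivalent. Therefore
$$
p(t)-\hat p(t)=\frac1{2\pi i}\int_{\mathcal C_t}e^{\lambda t}\big(p^\infty h_\lambda-\hat p^\infty\hat h_\lambda\big)\,d\lambda .
$$
The contour $\mathcal C_t$ consists of the arc $|\lambda|=1/t$, $|\arg\lambda|\le3\pi/4$, and the two rays leaving its endpoints. By scaling, $\int_{\mathcal C_t}|e^{\lambda t}|\,|d\lambda|/|\lambda|$ is a finite constant independent of $t$. This proves the first bound.

For the second bound, the hypotheses give $\|\hat\beta\hat J-\beta J\|_\infty\le C\epsilon^2/\eta$. The logarithms of the two normalizing constants differ by at most the same amount, and $|\log(\hat\beta/\beta)|\le C\epsilon^2$. Hence $\delta\le C\epsilon^2/\eta$. ∎

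## Appendix G. Proof of Proposition 8

In (5.1), we have $G=(\theta+X)/4$, where
$$
X_{\rm loss}=2\cos s-\tfrac12\cos(s+x)-\tfrac12\cos(s+y),\qquad X_{\rm grad}=X_{\rm loss}+X_-,
$$
and $X_-=\frac12(\cos(s+y)-\cos(s+x))$. With $\lambda=1-\tau/4$,
$$
\theta_k=\lambda^k\theta_0-\frac\eta4\sum_{j=0}^{k-1}\lambda^j\sum_{i\in B_{k-1-j}}X(w_i). \tag{G.1}
$$

By (4.2) and the identity $\int\mathcal L(\alpha^2)\,d\rho_0=0$,
$$
\epsilon^{-2}(\nu_1-\nu_0)(X_{\rm loss})\to-\tfrac12\int\alpha\,\mathcal L\alpha\,d\rho_0=\tfrac14\int\cos^2s\,d\rho_0>0 .
$$
Thus $\Delta_1:=(\nu_1-\nu_0)(X_{\rm loss})\asymp\epsilon^2$. Also,
$$
\Delta_2:=\nu_0(X_-^2)=\tfrac\epsilon2\int\sin^2s\,d\rho_0+o(\epsilon)\asymp\epsilon .
$$

Under $\nu_0$, exchanging $x$ and $y$ preserves $X_{\rm loss}$ and changes the sign of $X_-$. Adding $X_-$ therefore leaves the mean unchanged, raises the variance by $\Delta_2$, and changes expectations of smooth functions by $O(\epsilon)$. Passing from $\nu_0$ to $\nu_1$ changes such expectations by $O(\epsilon^2)$.

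Let $\psi,\hat\psi$ be the characteristic functions of $X$ for the unbiased algorithm and for BFF-loss. By the preceding estimates and Taylor's formula, for small $t>0$,
$$
\log\hat\psi(t)-\log\psi(t)=it\Delta_1+\tfrac12\iota t^2\Delta_2+O(t^2\epsilon^2+\iota t^3\epsilon).
$$

Choose $t=c_0\min\big(n_k^{-1/2},(n_k\epsilon^2)^{-1}\big)$, with $c_0$ a small constant. Evaluate the characteristic functions of $\hat\theta_k$ and $\theta_k$ at $-4t/\eta$. We have $M\sum_{j<k}\lambda^{mj}\asymp n_k$ for $m=1,2,3$. By (G.1), the first characteristic function equals the second times $e^\zeta$, where
$$
|\zeta|\asymp n_k(t\epsilon^2+\iota t^2\epsilon)\le Cc_0 .
$$
The two leading terms cannot cancel, since one is imaginary and the other is real. The remainder is absorbed when $c_0$ is small.

The characteristic function of $\theta_k$ is bounded away from zero at this frequency. Its noise factor has modulus at least $e^{-Cn_kt^2}\ge\frac12$. Its initial factor has modulus at least $\frac12$, because $|\lambda^k\theta_0|\le\eta$ in both cases of the proposition. Hence
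$$
d_{TV}(\theta_k,\hat\theta_k)\ge c|e^\zeta-1|\ge c|\zeta|\ge c\min\big(1,\ \epsilon^2\sqrt{n_k}+\iota\epsilon\big).\qquad∎
$$
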